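# A short proof of the convergence bound for Dynamic Rejection Sampling on a finite sample space

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A posterior distribution is often known only up to its normalizing constant, while the prior is easy to simulate. Rejection Sampling turns prior samples into independent posterior samples, but it needs an upper bound for the likelihood. The algorithm of Hastings (1970) needs no such bound, but its samples are dependent. Liu (1996) compared the two by an eigenanalysis. Hegstad and Omre (n.d.), called HO below, continued the comparison with a rejection sampler that replaces the unknown bound by the largest likelihood seen so far. This article gives a short proof of their convergence theorem for that sampler, and of their comparison of estimation variances.

Throughout, the sample space is $\Omega=\{1,\ldots,m\}$, and the posterior $\pi$ and the prior $p$ are strictly positive. The likelihood values $w_i=\pi_i/p_i$ are ordered so that $w_1\ge\cdots\ge w_m$. Since $\sum_i p_iw_i=1$, one has $w_1\ge1$, with equality only if $\pi=p$. Three algorithms are considered, all of the following form:

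**Initiate**
$$X_0=Y_0=k\quad\text{with } k\in\Omega$$

**Iterate** $n=1,2,\ldots$
$$Y_n\sim p,\qquad U_n\sim \mathrm{Uniform}(0,1),\qquad
X_n=\begin{cases}Y_n&\text{if } U_n\le w_{Y_n}/D_n\\ X_{n-1}&\text{otherwise}\end{cases}$$

All draws are independent. The algorithms, named as in HO, differ only in the denominator:

| Algorithm | $D_n$ |
|---|---|
| Metropolis-Hastings/Independent Proposal (MH/IP) | $w_{X_{n-1}}$ |
| Markov chain Monte Carlo/Rejection Sampling (McMC/RS) | a constant $w_0\ge w_1$ |
| Reducible McMC/Dynamic Rejection Sampling (RMcMC/DRS) | $W_n=\max\{w_{Y_0},\ldots,w_{Y_n}\}$ |

The main theorem of HO, their Theorem 7, states that after $n$ steps of the RMcMC/DRS algorithm the total variation distance to $\pi$ is at most
$$(1-p_1)^n+\pi_1\left[(1-p_1)^n-\left(1-\frac1{w_1}\right)^n\right].\tag{1}$$
Their proof splits according to the largest likelihood observed and the time at which $w_1$ is reached. It then inserts an exact distance formula for the McMC/RS algorithm and sums the resulting series. The proof of Theorem 2 below rests on one observation: *once state 1 has been proposed, the dynamic sampler agrees forever with a stationary rejection sampler fed the same random numbers.* It needs no lemma and no series, and it shows that the second term of (1) can be dropped. It can be read on its own.

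A second short argument, Theorem 3, shows that the RMcMC/DRS and MH/IP algorithms have the same distribution at each fixed step when started in the same state. This improves (1) to $(1-1/w_1)^n$. The variance results for stationary chains, Theorems 5 and 6 of HO, are proved without eigenvalues in Theorem 1, with all cases of equality.

The closest earlier work besides HO is Caffo, Booth and Davison (2002). They study essentially the same running maximum under the name empirical supremum rejection sampling. For discrete targets they show that its accepted values differ only finitely often from those of a sampler that knows the supremum. The idea of comparing these two samplers on common random numbers is theirs. Here the comparison sampler is started from $\pi$, and the two are compared at a fixed step. Shin, Pang and Jun (2026) show that a different rule, which returns the proposal maximizing $w_{Y_t}/U_t$, has the same distribution as the MH/IP algorithm started from $p$. I have not seen the identity of Theorem 3 stated before.

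## 2 Metropolis-Hastings/Independent Proposal (MH/IP) algorithm

The results of this section are known. The splitting in Lemma 1 is the classical Doeblin minorization, which Mengersen and Tweedie (1996) used for the upper bound in Corollary 1. For the exact rate and formula (3), see Wang (2022). Proofs are included so that nothing has to be imported.

**Definition 1** *The total variation distance between distributions $\nu$ and $\pi$ on $\Omega$ is*
$$\|\nu-\pi\|=\frac12\sum_i|\nu_i-\pi_i|=\max_{A\subseteq\Omega}|\nu(A)-\pi(A)|.$$

The transition matrix of the MH/IP algorithm satisfies
$$K_{MH}(i,j)=\frac{\pi_j}{\max\{w_i,w_j\}}\quad(i\ne j),\qquad K_{MH}(i,i)\ge p_i=\frac{\pi_i}{w_i}.$$
Hence $\pi_iK_{MH}(i,j)$ is symmetric in $i$ and $j$, and $\pi$ is stationary.

Let $\Pi$ be the matrix with every row equal to $\pi$, and let $\delta_k$ be the point mass at $k$. For a constant $w_0\ge w_1$ write $\rho=1-1/w_0$, and put $\lambda_1=1-1/w_1$. The convention $0^0=1$ is used.

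**Lemma 1** *For each $w_0\ge w_1$ there is a transition matrix $R$ with $\pi R=\pi$ such that*
$$K_{MH}^n=(1-\rho^n)\Pi+\rho^nR^n\quad;\ n=0,1,\ldots\tag{2}$$
*For $i\neq j$, one has $R(i,j)>0$ if and only if both $w_i$ and $w_j$ are smaller than $w_0$.*

**Proof.** If $w_0=1$, all $w_i$ equal 1 and $K_{MH}=\Pi$, so the identity matrix will do. Otherwise put $R=(K_{MH}-\Pi/w_0)/\rho$. The expressions above show that $R$ is nonnegative and has the stated positive entries off the diagonal. Its rows sum to one and $\pi R=\pi$. Since $R\Pi=\Pi R=\Pi^2=\Pi$, equation (2) follows by induction. □

**Corollary 1** *For all $k\in\Omega$ and $n\ge0$,*
$$\min\{\pi_1,1-\pi_1\}\,\lambda_1^n\le\|K_{MH}^n(k,\cdot)-\pi\|\le\lambda_1^n.$$
*If $w_k=w_1$, then*
$$K_{MH}^n(k,\cdot)=(1-\lambda_1^n)\pi+\lambda_1^n\delta_k.\tag{3}$$

**Proof.** Take $w_0=w_1$ in Lemma 1. Then $K_{MH}^n(k,\cdot)-\pi=\lambda_1^n(R^n(k,\cdot)-\pi)$, which gives the upper bound. The matrix $R$ neither enters nor leaves a state of likelihood $w_1$. This gives (3), and also $R^n(k,1)\in\{0,1\}$, from which the lower bound follows. □

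## 3 Markov chain Monte Carlo/Rejection Sampling (McMC/RS) algorithm

In each step of this algorithm, independently of the past, state $j$ is proposed and accepted with probability $p_jw_j/w_0=\pi_j/w_0$. Hence the acceptance indicators are independent with success probability $1/w_0$. Given these indicators, the accepted proposals are iid from $\pi$ and independent of the initial state. They form the *embedded process*, which is ordinary Rejection Sampling. In particular $\pi$ is stationary, and the transition matrix satisfies
$$K_{RS}^n(k,\cdot)=(1-\rho^n)\pi+\rho^n\delta_k,\tag{4}$$
because the chain is at $k$ until the first acceptance and has distribution $\pi$ afterwards. Note that (4) has the form (2), with $R$ the identity matrix.

**Theorem 1** *Let $n\ge1$ and $w_0\ge w_1$, and let $h$ have mean $\mu$ and variance 1 under $\pi$. Let $\tilde\mu$ and $\hat\mu$ be the averages of $h(X_1),\ldots,h(X_n)$ for the stationary MH/IP and McMC/RS chains, respectively. In the latter chain, let $X_{(0)}=X_1$, let $X_{(1)},\ldots,X_{(T)}$ be the proposals accepted in steps $2,\ldots,n$, and put*
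$$\hat{\hat\mu}=\frac1{T+1}\sum_{i=0}^Th(X_{(i)}).$$
*All three estimators are unbiased, and*
$$\mathrm{Var}\{\hat\mu\}=\frac{2w_0-1}{n}-\frac{2w_0(w_0-1)}{n^2}(1-\rho^n),\qquad
\mathrm{Var}\{\hat{\hat\mu}\}=\frac{w_0}{n}(1-\rho^n).\tag{5}$$
*Moreover:*

*(a) $\mathrm{Var}\{\tilde\mu\}\le\mathrm{Var}\{\hat\mu\}$. The inequality is strict if and only if $n\ge2$ and $h$ takes at least two values on $L=\{i:w_i<w_0\}$.*

*(b) $\mathrm{Var}\{\hat{\hat\mu}\}\le\mathrm{Var}\{\hat\mu\}$. The inequality is strict if and only if $n\ge3$ and $w_0>1$.*

**Proof.**

(Proof for $\tilde\mu$ and $\hat\mu$) Both are unbiased by stationarity. For a stationary chain of the form (2), the term $\Pi$ contributes no covariance, so
$$\mathrm{Cov}\{h(X_s),h(X_{s+t})\}=\rho^t(1-d_t),\qquad d_t=\frac12\sum_{i,j}\pi_iR^t(i,j)\,(h(i)-h(j))^2\ge0.$$
For the McMC/RS chain $R$ is the identity and every $d_t$ is zero. Summing over all pairs of times gives the inequality in (a), together with
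$$\mathrm{Var}\{\hat\mu\}=\frac1{n^2}\Big(n+2\sum_{t=1}^{n-1}(n-t)\rho^t\Big).$$
Evaluating the sum gives the first formula in (5).

For the MH/IP chain, $R$ moves only within $L$. If $h$ takes at most one value on $L$, every $d_t$ vanishes and the variances are equal. Otherwise $\rho>0$ and $d_1>0$ by Lemma 1, and lag 1 occurs in the sum exactly when $n\ge2$.

(Proof for $\hat{\hat\mu}$) Condition on the acceptance indicators. They determine $T$ and the holding times $N_0,\ldots,N_T$, where $\sum_iN_i=n$ and $\hat\mu=\sum_i(N_i/n)h(X_{(i)})$. The $X_{(i)}$ are conditionally iid from $\pi$. Hence $\hat\mu$ and $\hat{\hat\mu}$ both have conditional mean $\mu$, and their conditional variances are $\sum_i(N_i/n)^2$ and $1/(T+1)$. Subtracting and taking expectations gives
$$\mathrm{Var}\{\hat\mu\}-\mathrm{Var}\{\hat{\hat\mu}\}=E\left\{\sum_{i=0}^T\Big(\frac{N_i}n-\frac1{T+1}\Big)^2\right\}\ge0.$$
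If $n\le2$ or $w_0=1$, the holding times are always equal. Otherwise the unequal pattern $(N_0,N_1)=(1,n-1)$ has positive probability. This proves (b). Finally, $T$ is binomial $B(n-1,1/w_0)$, so
$$\mathrm{Var}\{\hat{\hat\mu}\}=E\Big\{\frac1{T+1}\Big\}=\int_0^1E\{x^T\}\,dx=\int_0^1\Big(\rho+\frac{x}{w_0}\Big)^{n-1}dx=\frac{w_0}n(1-\rho^n).\qquad\square$$

Part (a) is a finite-sample instance of the ordering of Peskun (1973). For (b), HO give an analytic proof when $w_0<n/2$ and numerical evidence otherwise. They add the explanation that random weights increase the variance, and the conditioning above turns that explanation into a proof.

HO display both inequalities as strict, which is correct exactly in the cases listed. Subtracting the two formulas in (5) gives
$$\mathrm{Var}\{\hat\mu\}-\mathrm{Var}\{\hat{\hat\mu}\}=\frac{w_0-1}n\Big(1-\frac{2w_0}n\Big)+\rho^n\Big(\frac{2w_0(w_0-1)}{n^2}+\frac{w_0}n\Big).$$
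This is the identity in their proof of Theorem 6. In their statement of that theorem the last term has the opposite sign.

## 4 Reducible Markov chain Monte Carlo/Dynamic Rejection Sampling (RMcMC/DRS) algorithm

The algorithm is the one given step by step in Section 1 of HO and recalled above. The pair $(X_n,W_n)$ is a Markov chain, but $X_n$ alone need not be. As in HO, $K_X^n(k,\cdot)$ denotes the distribution of $X_n$ when $X_0=k$.

The main theorem follows. Its right-hand side is the bound (1) of HO.

**Theorem 2** *For all $k\in\Omega$ and $n\ge0$,*
$$\|K_X^n(k,\cdot)-\pi\|\ \le\ (1-p_1)^n\ \le\ (1-p_1)^n+\pi_1\left[(1-p_1)^n-\left(1-\frac1{w_1}\right)^n\right].$$

**Proof.** Draw $Z_0\sim\pi$ independently of the $Y_n$ and $U_n$. Put $Z_n=Y_n$ if $U_n\le w_{Y_n}/w_1$, and $Z_n=Z_{n-1}$ otherwise. Then $Z_n\sim\pi$ for every $n$, by induction:
$$\Pr\{Z_n=j\}=\frac{\pi_j}{w_1}+\Big(1-\frac1{w_1}\Big)\pi_j=\pi_j.$$
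When state 1 is proposed, both $X$ and $Z$ accept it. From then on $W=w_1$, so they apply the same test to the same proposals and stay equal. Hence
$$\|K_X^n(k,\cdot)-\pi\|\le\Pr\{X_n\ne Z_n\}\le\Pr\{Y_1\ne1,\ldots,Y_n\ne1\}=(1-p_1)^n.$$
The second inequality of the theorem holds because $p_1=\pi_1/w_1\le1/w_1$. □

The time until state 1 is proposed does not in fact govern the convergence. Formulas (3) and (4) show that the MH/IP algorithm and the McMC/RS algorithm with $w_0=w_1$ have the same distribution at each step when started in a state of largest likelihood. Applying this to the best state proposed so far gives:

**Theorem 3** *For all $k\in\Omega$ and $n\ge0$,*
$$K_X^n(k,\cdot)=K_{MH}^n(k,\cdot).$$

**Proof.** Run both algorithms on the same proposals. Let $\sigma$ be the first index at which $w_{Y_0},\ldots,w_{Y_n}$ attains its maximum. Condition on $\{\sigma=t,\ Y_t=s\}$, and put $S=\{j:w_j\le w_s\}$.

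Both algorithms are in state $s$ at step $t$. For $t=0$ this is the initiation. For $t\ge1$, all of $Y_0,\ldots,Y_{t-1}$ have likelihood smaller than $w_s$, so both algorithms accept $Y_t$.

The conditioning event is the intersection of an event determined by $Y_0,\ldots,Y_t$ with $\{Y_{t+1},\ldots,Y_n\in S\}$. Hence the remaining proposals are conditionally iid from $p'=p(\cdot\mid S)$, and the $U$'s are unaffected. Put $\pi'=\pi(\cdot\mid S)$. The values $w_j'=\pi_j'/p_j'$ are proportional to $w_j$ on $S$, so they give the same acceptance ratios, and $w_s'$ is the largest of them.

During the last $n-t$ steps, the MH/IP algorithm is therefore the MH/IP chain for $(\pi',p')$. Since $W$ stays equal to $w_s$, the RMcMC/DRS algorithm is the McMC/RS chain for $(\pi',p')$ with constant $w_s'$. By (3) and (4), both have conditional distribution
$$(1-r^{n-t})\pi'+r^{n-t}\delta_s,\qquad r=1-1/w_s',$$
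at step $n$. Averaging over $t$ and $s$ completes the proof. □

Together with Corollary 1 this gives:

**Corollary 2** *For all $k\in\Omega$ and $n\ge0$,*
$$\min\{\pi_1,1-\pi_1\}\left(1-\frac1{w_1}\right)^n\le\|K_X^n(k,\cdot)-\pi\|\le\left(1-\frac1{w_1}\right)^n.$$

Hence for $m\ge2$ the exact geometric rate is $1-1/w_1$ from every initial state. The gain over (1) can be large. If $p$ is uniform and $w_1=2$, the bound (1) is at least $(1-1/m)^n$, whereas Corollary 2 gives $2^{-n}$ for every $m$.

## 5 Closing remarks

On a finite sample space, the convergence bound of HO follows from running the dynamic sampler beside a stationary rejection sampler until state 1 is proposed. Their variance comparison follows from writing each difference of variances as a sum of squares.

HO obtained a smaller convergence bound for the MH/IP algorithm than for the RMcMC/DRS algorithm. By Theorem 3 the gap lies entirely in the bounds, since the two algorithms are equally far from $\pi$ at every step.

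Theorem 3 concerns one step at a time, and the joint distributions of successive samples differ in general. Once $W_n=w_1$, the dynamic sampler moves from $i$ to $j\ne i$ with probability $\pi_j/w_1$, while the MH/IP algorithm does so with probability $\pi_j/\max\{w_i,w_j\}$. The choice between the two should therefore rest on the dependence between samples, whose effect in the stationary case is described by Theorem 1.

## References

Caffo, B. S., J. G. Booth, and A. C. Davison (2002). Empirical supremum rejection sampling. *Biometrika 89*(4), pp. 745–754.

Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika 57*(1), pp. 97–109.

Hegstad, B. K. and H. Omre (n.d.). A comparison of Rejection Sampling and Metropolis-Hastings algorithm. Manuscript, Department of Mathematical Sciences, Norwegian University of Science and Technology, Trondheim.

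Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing 6*, pp. 113–119.

Mengersen, K. L. and R. L. Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics 24*(1), pp. 101–121.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika 60*(3), pp. 607–612.

Shin, S., J. Pang, and K.-S. Jun (2026). Uniform Race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Wang, G. (2022). Exact convergence analysis of the independent Metropolis-Hastings algorithms. *Bernoulli 28*(3). arXiv:2008.02455.
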